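\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Hx}{{\mathcal{H}_\cX}}
\newcommand{\Hy}{{\mathcal{H}_\cY}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{A Short Proof of the Consistency of Kernel Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

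\maketitle

\begin{abstract}
An elementary proof is given of the consistency rates that Fukumizu, Song and
Gretton obtained for the kernel Bayes' rule. A quadratic inequality shows that
the signed weights of the rule are close to the true importance weights. The
squared Tikhonov inverse is then written as the real part of a resolvent, whose
stability follows from a one-line identity. The resulting bound covers pointwise
convergence, convergence in $L^2$, and convergence of the posterior kernel mean.
It also improves the rates, with the same estimator and assumptions: if the prior
is estimated at rate $n^{-\alpha}$, the exponents $8\alpha/27$ and $\alpha/3$ can
both be raised to $4\alpha/9$.
\end{abstract}

\section{Introduction}

A positive definite kernel represents a probability by an element of a
reproducing kernel Hilbert space (RKHS), its kernel mean, and turns operations on
probabilities into linear algebra. The {\em kernel Bayes' rule} (KBR) of
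Fukumizu, Song and Gretton \cite{FSG} does this for the passage from prior to
posterior. It works in two steps. First, a sample carrying the likelihood is
reweighted to match an estimate of the prior. Second, a covariance operator of
the weighted sample is inverted. The weights can be negative, so this operator
can be indefinite, and the regularization is applied to its square.

The main theorem of \cite{FSG} concerns the resulting estimate of a posterior
expectation. If the kernel mean of the prior is known with error
$O_p(n^{-\alpha})$, then under two smoothness conditions the estimate has error
$O_p(n^{-8\alpha/27})$ at each observed value, and $O_p(n^{-\alpha/3})$ in $L^2$.
The proof splits the estimation error of each step into three operator terms,
and bounds them with the help of Baker's factorization of cross-covariance
operators \cite{Baker}. Each step also needs a bound on its approximation error.
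The second step is carried out three times: for the pointwise error, for the
$L^2$ error, and for the posterior kernel mean. We know of no other proof.

In this paper, each step is reduced to one short lemma. For the first step we
compare the scalar weights directly with the true importance weights, after
which the covariance operators are handled by the law of large numbers. For the
second we use
\begin{equation}\label{eq:real_part}
  \frac{\lambda}{\lambda^2+\delta}
  ={\rm Re}\,\frac{1}{\lambda+{\rm i}\sqrt{\delta}}
  \qquad(\lambda\in\R,\ \delta>0),
\end{equation}
so that squares of operators never have to be compared. No factorization theorem
or three-term expansion is needed, and one bound serves all three modes of
convergence. In this bound the error of the first step is amplified by
$\delta^{-1/2}$, where \cite{FSG} has $\delta^{-5/4}$ or $\delta^{-1}$. This is
the source of the faster rates.

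The closest later work is that of Xu, Chen, Doucet and Gretton \cite{Xu}. We take
from it the observation that the KBR weights are values of the density ratio
estimator of \cite{Kanamori}. Like \cite{SongZhuRen}, that paper analyzes a
different rule, in which negative weights are set to zero and ordinary Tikhonov
regularization is used. It controls the weights in the supremum norm, which gives
a slower first step than that of \cite{FSG}. Rates in $L^2$ for density ratio
estimation, of the order we need when $\alpha=1/2$, are known in the study of
covariate shift \cite{Gizewski,Nguyen}.

The two devices we use are classical. Testing a regularized equation against its
own error is standard for Tikhonov's method \cite{Engl}. Regularization by a
shift of the spectrum appears for matrices in \cite{Faddeeva}, and Kabaila
\cite{Kabaila} studied the imaginary shift for a perturbed self-adjoint operator.
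Our contribution is to show that these devices suffice for the whole consistency
theory of the original KBR.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:KBR} recalls the
estimator and states the two principal theorems. Section \ref{sec:proof} proves
them, together with their versions for general degrees of smoothness.

\section{Preliminaries: kernel means and covariance operators}
\label{sec:prelim}

As in \cite{FSG}, $k_\cX$ and $k_\cY$ are bounded measurable positive definite
kernels on measurable spaces $\cX$ and $\cY$, and their real RKHSs $\Hx$ and
$\Hy$ are separable. Fix $\kappa\geq1$ such that both kernels are bounded by
$\kappa^2$. By the reproducing property, $\sup|h|\leq\kappa\|h\|$ for $h$ in
either space. We write $\cR(T)$ for the range of an operator $T$, with $T^0=I$,
and $a\otimes b$ for the operator $h\mapsto\la b,h\ra a$.

Let $(X,Y)$ have law $P$ on $\cX\times\cY$, and let
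$(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies. The {\em prior} is a
probability $\Pi$ on $\cX$ with density $r$ relative to the marginal $P_X$; in
terms of density functions, $r=\pi/p_X$. Let $(Z,W)$ have the law $Q$ given by
\begin{equation}\label{eq:Q}
  dQ(x,y)=r(x)\,dP(x,y),
\end{equation}
that is, the law with density $p(y|x)\pi(x)$, and let $Q_\cY$ be the law of $W$.
The {\em posterior} is the conditional law of $Z$ given $W=y$.

The kernel mean of the prior is $m_\Pi=E[k_\cX(\cdot,Z)]$, and the covariance
operators we need are
\begin{gather*}
  C_{XX}=E[k_\cX(\cdot,X)\otimes k_\cX(\cdot,X)],\\
  C_{WW}=E[k_\cY(\cdot,W)\otimes k_\cY(\cdot,W)],\qquad
  C_{WZ}=E[k_\cY(\cdot,W)\otimes k_\cX(\cdot,Z)].
\end{gather*}
If $r\in\Hx$, then \eq{eq:Q} gives $m_\Pi=E[r(X)k_\cX(\cdot,X)]=C_{XX}r$. The
formula $\tilde C_{WW}\phi=E[\phi(W)k_\cY(\cdot,W)]$ defines a bounded positive
self-adjoint operator on $L^2(Q_\cY)$. Its values belong to $\Hy$, and on $\Hy$
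it agrees with $C_{WW}$.

Besides the spectral theorem, we use two elementary facts. First, for a bounded
measurable map $F$ into a separable Hilbert space,
\begin{equation}\label{eq:lln}
  \Bigl\|\frac1n\sum_{i=1}^nF(X_i,Y_i)-E[F(X,Y)]\Bigr\|=O_p(n^{-1/2}),
\end{equation}
since the mean square of the left side is at most $\sup\|F\|^2/n$. This applies
to bounded rank-one operators in the Hilbert--Schmidt norm, and hence in the
operator norm. Second,
\begin{equation}\label{eq:scalar}
  a^sb^{1-s}\leq a+b\qquad(a\geq0,\ b>0,\ 0\leq s\leq1).
\end{equation}

\section{Kernel Bayes' rule and its rates}
\label{sec:KBR}

\subsection{The estimator}

Let $\hm_\Pi\in\Hx$ be an estimator of $m_\Pi$, not necessarily independent of
the sample, and let $\eps_n,\delta_n>0$. With
$\hC_{XX}=\frac1n\sum_ik_\cX(\cdot,X_i)\otimes k_\cX(\cdot,X_i)$, put
\begin{equation}\label{eq:weights}
  \hr=(\hC_{XX}+\eps_nI)^{-1}\hm_\Pi,\qquad \hmu_i=\hr(X_i)/n.
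\end{equation}
The first step of KBR forms the operators
\[
  \hC_{WW}=\sum_{i=1}^n\hmu_i\,k_\cY(\cdot,Y_i)\otimes k_\cY(\cdot,Y_i),\qquad
  \hC_{WZ}=\sum_{i=1}^n\hmu_i\,k_\cY(\cdot,Y_i)\otimes k_\cX(\cdot,X_i),
\]
which are $\hC_{(YY)X}\hr$ and $\hC_{(YX)X}\hr$ in the tensor notation of
\cite{FSG}. The second step estimates the kernel mean of the posterior by
\[
  \hm_{Q_\cX|y}=\hC_{WZ}^*(\hC_{WW}^2+\delta_nI)^{-1}\hC_{WW}k_\cY(\cdot,y).
\]
For $f\in\Hx$, the estimate of $g_f(y)=E[f(Z)|W=y]$ is
$\la f,\hm_{Q_\cX|y}\ra$. Taking adjoints, this is the value at $y$ of
\begin{equation}\label{eq:ghat}
  \hg_f=\hC_{WW}(\hC_{WW}^2+\delta_nI)^{-1}\hC_{WZ}f\in\Hy.
\end{equation}

The theorems of \cite{FSG} express the same quantity through the Gram matrices
$G_X$ and $G_Y$ of the sample. Evaluating $(\hC_{XX}+\eps_nI)\hr=\hm_\Pi$ at the
sample points gives\footnote{Proposition 3.3 and Figure 1 of \cite{FSG} print $n$
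times this vector. This is a misprint: the operator definition, the proofs and
the filter update in \cite{FSG} all have the scaling used here. With the extra
factor, which amounts to replacing $\delta_n$ by $\delta_n/n^2$, the $L^2$ rate
would be false. Take $X$ uniform on $\{\pm1\}$, $Y$ independent of $X$ with
$P(Y=j)=p_j\propto j^{-5/4}$ ($j\geq1$), Kronecker delta kernels, $\Pi=P_X$,
$\hm_\Pi=m_\Pi$, $\alpha=1/2$ and $f(x)=x$. Then $g_f=0$ and $\hr\geq1/4$. At a
value $Y_i$ that occurs only once in the sample, the estimate would have modulus
$\hr(X_i)^2/(\hr(X_i)^2+\delta_n)\geq1/17$. There are of order $n^{4/5}$ values
$j$ with $1/2\leq np_j\leq1$, and each occurs exactly once with probability at
least $1/(2e)$. With probability at least $1/(4e)$, a fraction at least $1/(4e)$
of them do so, and the $L^2$ error is then at least a constant times
$n^{-1/10}$.}
\[
  \hmu=(G_X+n\eps_nI_n)^{-1}\bigl(\hm_\Pi(X_i)\bigr)_{i=1}^n.
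\]
Let $\Lambda={\rm diag}(\hmu)$, $\mathbf{f}_X=(f(X_i))_i$ and
$\mathbf{k}_Y(y)=(k_\cY(Y_i,y))_i$. As a combination of the $k_\cY(\cdot,Y_i)$,
the function $\hC_{WW}k_\cY(\cdot,y)$ has coefficients $\Lambda\mathbf{k}_Y(y)$.
Both $\hC_{WW}$ and $\hC_{WZ}^*$ multiply coefficients by $\Lambda G_Y$, a matrix
with the same real eigenvalues as $G_Y^{1/2}\Lambda G_Y^{1/2}$. Hence
\[
  \hg_f(y)=\mathbf{f}_X^TR_{X|Y}\mathbf{k}_Y(y),\qquad
  R_{X|Y}=\Lambda G_Y\bigl((\Lambda G_Y)^2+\delta_nI_n\bigr)^{-1}\Lambda.
\]

\subsection{Consistency}

From now on we assume that
\begin{equation}\label{eq:prior_rate}
  \|\hm_\Pi-m_\Pi\|_\Hx=O_p(n^{-\alpha})\quad\text{for some }0<\alpha\leq1/2.
\end{equation}
We state here the cases with the fastest rates. General smoothness exponents are
treated in Theorem \ref{thm:general}. Pointwise statements refer to the version
of $g_f$ that satisfies the range condition.

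\begin{thm}\label{thm:pointwise}
Suppose that $f\in\Hx$, $r\in\cR(C_{XX}^{1/2})$ and $g_f\in\cR(C_{WW}^2)$. If
$\eps_n=n^{-2\alpha/3}$ and $\delta_n=n^{-d}$ with $0<d\leq4\alpha/9$, then
\[
  \sup_{y\in\cY}\bigl|\mathbf{f}_X^TR_{X|Y}\mathbf{k}_Y(y)-E[f(Z)|W=y]\bigr|
  =O_p(n^{-d}).
\]
\end{thm}

For the error averaged over $y$, a weaker condition on $g_f$ is enough.

\begin{thm}\label{thm:L2}
Suppose that $f\in\Hx$, $r\in\cR(C_{XX}^{1/2})$ and
$g_f\in\cR(\tilde C_{WW}^2)$. If $\eps_n=n^{-2\alpha/3}$ and $\delta_n=n^{-d}$
with $0<d\leq4\alpha/9$, then
\[
  \bigl\|\mathbf{f}_X^TR_{X|Y}\mathbf{k}_Y(W)-E[f(Z)|W]\bigr\|_{L^2(Q_\cY)}
  =O_p(n^{-d}).
\]
\end{thm}

The choices $d=8\alpha/27$ and $d=\alpha/3$ give Theorems 3.5 and 3.6 of
\cite{FSG}, respectively, with the regularization constants prescribed there.
When $\alpha=1/2$, the largest admissible $d$ improves $n^{-4/27}$ and $n^{-1/6}$
to $n^{-2/9}$. We do not claim that this rate is optimal.

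\section{Proofs}
\label{sec:proof}

We abbreviate $C_{XX},C_{WW},C_{WZ}$ to $C,A,B$, and their estimators to
$\hC,\hA,\hB$, and we drop the index from $\eps_n$ and $\delta_n$. The first
lemma compares the KBR weights with the importance weights $r(X_i)/n$.

\begin{lma}\label{lma:weights}
Suppose that $r\in\cR(C^\beta)$ with $0\leq\beta\leq1/2$. Let
$\eps=n^{-\alpha/(1+\beta)}$ and $\gamma=\frac{2\beta+1}{2\beta+2}\alpha$. Then
$\sum_i|\hmu_i-r(X_i)/n|=O_p(n^{-\gamma})$, and consequently
\[
  \Delta_n:=\|\hA-A\|+\|\hB-B\|=O_p(n^{-\gamma}).
\]
\end{lma}

\begin{proof}
Write $r=C^\beta\eta$ and $u=\hr-r$, and define $N\geq0$ by
\[
  N^2=\la u,(\hC+\eps I)u\ra=\frac1n\sum_{i=1}^nu(X_i)^2+\eps\|u\|^2.
\]
Then $\|u\|\leq\eps^{-1/2}N$, and $\sum_i|\hmu_i-r(X_i)/n|\leq N$ by the
Cauchy--Schwarz inequality. Applying \eq{eq:scalar} with $s=2\beta$ on the
spectrum of $C$, we also have
\[
  \eps^{1-2\beta}\|C^\beta u\|^2\leq\la u,(C+\eps I)u\ra\leq KN^2,
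  \qquad K:=1+\|\hC-C\|/\eps.
\]
By \eq{eq:weights}, $(\hC+\eps I)u=\hm_\Pi-\hC r-\eps C^\beta\eta$. The inner
product with $u$ gives
\begin{align*}
  N^2&\leq\|\hm_\Pi-\hC r\|\,\|u\|+\eps\|\eta\|\,\|C^\beta u\|\\
  &\leq\bigl(\eps^{-1/2}\|\hm_\Pi-\hC r\|
       +\eps^{\beta+1/2}K^{1/2}\|\eta\|\bigr)N.
\end{align*}
Now $\|\hC-C\|=O_p(n^{-1/2})$ by \eq{eq:lln}. Thus $K=O_p(1)$, because
$\eps\geq n^{-1/2}$, and $\|\hm_\Pi-\hC r\|=O_p(n^{-\alpha})$, by $m_\Pi=Cr$ and
\eq{eq:prior_rate}. Since $\eps^{-1/2}n^{-\alpha}=\eps^{\beta+1/2}=n^{-\gamma}$,
we obtain $N=O_p(n^{-\gamma})$.

Replacing each $\hmu_i$ by $r(X_i)/n$ changes $\hA$ and $\hB$ by at most
$\kappa^2N$ in norm. It turns them into averages of bounded i.i.d.~terms, whose
means are $A$ and $B$ by \eq{eq:Q}. The last claim follows from \eq{eq:lln}, as
$\gamma\leq1/2$.
\end{proof}

The second lemma is deterministic and requires no positivity.

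\begin{lma}\label{lma:shift}
Let $A$ and $\hA$ be bounded self-adjoint operators on a real Hilbert space. For
all vectors $b,g$ and all $\delta>0$,
\[
  \bigl\|\hA(\hA^2+\delta I)^{-1}b-A^2(A^2+\delta I)^{-1}g\bigr\|
  \leq\frac{\|b-Ag\|+\|\hA-A\|\,\|g\|}{\sqrt\delta}.
\]
\end{lma}

\begin{proof}
In the complexified space, put $z={\rm i}\sqrt\delta$, $\hh=(\hA+zI)^{-1}b$ and
$h=(A+zI)^{-1}Ag$. By \eq{eq:real_part}, the vector to be bounded is the real
part of
\[
  \hh-h=(\hA+zI)^{-1}\bigl(b-Ag-(\hA-A)h\bigr).
\]
Since $|\lambda+z|\geq\max\{\sqrt\delta,|\lambda|\}$ for real $\lambda$, we have
$\|(\hA+zI)^{-1}\|\leq1/\sqrt\delta$ and $\|h\|\leq\|g\|$.
\end{proof}

Together the lemmas give the general theorem, in both norms at once.

\begin{thm}\label{thm:general}
Let $r$, $\eps$ and $\gamma$ be as in Lemma \ref{lma:weights}, and let $(\cE,T)$
be either $(\Hy,C_{WW})$ or $(L^2(Q_\cY),\tilde C_{WW})$. Suppose that $f\in\Hx$,
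$g_f\in\Hy$, and $g_f=T^\nu\xi$ in $\cE$ for some $\xi\in\cE$ and
$0\leq\nu\leq2$. Then
\begin{equation}\label{eq:main}
  \|\hg_f-g_f\|_\cE\leq
  \frac{\kappa\Delta_n}{\sqrt\delta}\bigl(\|f\|_\Hx+\|g_f\|_\Hy\bigr)
  +\delta^{\nu/2}\|\xi\|_\cE.
\end{equation}
In particular, if $\delta=n^{-d}$ with $0<d\leq2\gamma/(\nu+1)$, then
$\|\hg_f-g_f\|_\cE=O_p(n^{-d\nu/2})$.
\end{thm}

\begin{proof}
Conditioning on $W$ gives
$Bf=E[f(Z)k_\cY(\cdot,W)]=E[g_f(W)k_\cY(\cdot,W)]=Ag_f$. Put
$g_\delta=A^2(A^2+\delta I)^{-1}g_f$. By \eq{eq:ghat}, Lemma \ref{lma:shift} with
$b=\hB f$, and $\|\cdot\|_\cE\leq\kappa\|\cdot\|_\Hy$, the first term of
\eq{eq:main} bounds $\|\hg_f-g_\delta\|_\cE$.

Next, $(A^2+\delta I)(g_f-g_\delta)=\delta g_f$, and $T$ agrees with $A$ on
$\Hy$. Hence $g_f-g_\delta=\delta(T^2+\delta I)^{-1}T^\nu\xi$ in $\cE$. The
second term of \eq{eq:main} bounds its norm, since \eq{eq:scalar} with $s=\nu/2$
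gives $\delta\lambda^\nu/(\lambda^2+\delta)\leq\delta^{\nu/2}$ for
$\lambda\geq0$.

The rate follows from Lemma \ref{lma:weights}, because the condition on $d$ says
that $n^{-\gamma}\delta^{-1/2}\leq\delta^{\nu/2}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pointwise} and \ref{thm:L2}]
Either range condition provides a version of $g_f$ in $\Hy$. Apply Theorem
\ref{thm:general} with $\beta=1/2$ and $\nu=2$, so that $\gamma=2\alpha/3$ and
$2\gamma/(\nu+1)=4\alpha/9$. For Theorem \ref{thm:pointwise}, use also
$\sup|\hg_f-g_f|\leq\kappa\|\hg_f-g_f\|_\Hy$.
\end{proof}

The same bound controls the kernel mean $m_{Q_\cX|y}$ of the posterior, which is
characterized by $\la f,m_{Q_\cX|y}\ra=g_f(y)$ for all $f\in\Hx$.

\begin{cor}\label{cor:mean}
Let $r$, $\eps$ and $\gamma$ be as in Lemma \ref{lma:weights}. Suppose that
$g_f=C_{WW}^\nu\Xi f$ for all $f\in\Hx$, where $\Xi:\Hx\to\Hy$ is a bounded
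operator and $0\leq\nu\leq2$. If $\delta=n^{-d}$ with $0<d\leq2\gamma/(\nu+1)$,
then
\[
  \sup_{y\in\cY}\|\hm_{Q_\cX|y}-m_{Q_\cX|y}\|_\Hx=O_p(n^{-d\nu/2}).
\]
\end{cor}

\begin{proof}
For each $y$ the norm equals $\sup_{\|f\|\leq1}|\hg_f(y)-g_f(y)|$, which is at
most $\kappa\sup_{\|f\|\leq1}\|\hg_f-g_f\|_\Hy$. In \eq{eq:main}, $\Delta_n$ does
not depend on $f$, and both $g_f$ and $\xi=\Xi f$ stay bounded in $\Hy$ for
$\|f\|\leq1$.
\end{proof}

These statements contain the general theorems of \cite{FSG}. Exponents
$\beta>1/2$ and $\nu>2$ are allowed there, but they reduce to $\beta=1/2$ and
$\nu=2$: the hypotheses only become stronger beyond these values, while the
stated constants and rates stay the same. The choice $d=4\gamma/(2\nu+5)$ gives
the rate $n^{-2\nu\gamma/(2\nu+5)}$, which is \cite[Theorem 6.4]{FSG} by Theorem
\ref{thm:general} with $\cE=\Hy$, and \cite[Theorem 6.6]{FSG} by Corollary
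\ref{cor:mean}. The choice $d=2\gamma/(\nu+2)$ with $\cE=L^2(Q_\cY)$ gives
$n^{-\nu\gamma/(\nu+2)}$, which is \cite[Theorem 6.5]{FSG}. Both choices lie
below the endpoint $d=2\gamma/(\nu+1)$, at which all three rates become
$n^{-\nu\gamma/(\nu+1)}$.

\end{document}
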